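# Learning the Law of a Dense Lipschitz Multi-layer Network in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer graphon model, every layer of a network on $n$ nodes has a latent position. We study graphons that are bounded away from 0 and 1 and Lipschitz on pieces of fixed minimal length. We show that the full distribution of a layer can be learned to total variation error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ layers and arithmetic operations. No separation, rank or monotonicity condition is needed. With polynomially many layers, the resulting estimator of the edge probabilities has mean squared error within $O(n^{-3}\log^2 n)$ of that of an oracle who knows the graphon and all node positions. The oracle's error is $O(n^{-2}\log n)$. If the Lipschitz condition is kept for the layer position only, the distribution is still learnable in polynomial time for each fixed $\varepsilon$. In that case the degree of the polynomial must grow with $1/\varepsilon$ for every statistical query algorithm. Our polynomials have large degree, so the results are theoretical.

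**Keywords:** Multi-layer networks; Graphon; Link prediction; Mixtures of product distributions; Empirical Bayes

## 1. Introduction

Data on trade, brain activity and social ties often record many kinds of relation among the same nodes. He, Huang, Jing and Li [1] model such data by a ternary graphon. Nodes have latent positions $\xi_i$, layers have latent positions $\eta_k$, and edge $\{i,j\}$ appears in layer $k$ with probability $f(\xi_i,\xi_j,\eta_k)$. Their aims are to recover the mechanism behind the layers and to predict missing links efficiently. We ask how completely these aims can be met when the number $K$ of layers is large.

The guarantees in this line of work concern mean squared error. Extending the neighborhood smoothing of [2], the authors of [1] state bounds that stop improving near $1/n$ once $K>n^2\log n$. They attribute this to the single-network minimax rate $\log n/n$ [3]. The oracle bound for the iterative method of [4] contains the same term. Related work treats sparse layers [5], analytic latent variable tensors [6] and computational barriers for one layer [7].

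We seek the joint law of all $N=\binom n2$ edges of a layer. Up to error $\varepsilon$, this law is a mixture of $m=O(n/\varepsilon)$ product distributions. General algorithms for such mixtures take time $(N/\varepsilon)^{\mathrm{poly}(m)}$ [8, 9], and polynomial time is impossible for statistical query algorithms [9]. Faster methods require linear independence or separation of the components [10, 11], which points on a curve need not have.

More is known for Gaussian mixtures [12–16], where every moment tensor of the mean has an unbiased estimate. For binary data this fails, because $X_e^2=X_e$. The same obstacle appears in [1] as the bias of the inner product of a layer with itself.

We make three contributions, all for edge probabilities bounded away from 0 and 1.

1. For piecewise Lipschitz graphons with pieces of fixed minimal length, we learn the law of a layer in time $\mathrm{poly}(n,1/\varepsilon)$.
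2. For the same class and $K\ge n^C$, we estimate the edge probabilities as well as the Bayes oracle, graphon by graphon, up to $O(n^{-3}\log^2n)$. In particular, $1/n$ is not a limit of the problem.
3. Without smoothness in the nodes, we obtain polynomial time for every fixed $\varepsilon$. We also show that no fixed exponent works for all $\varepsilon$ in the statistical query model. This class is the unidimensional latent trait model of psychometrics, with piecewise Lipschitz and possibly non-monotone item curves.

Several tools come from earlier work. Recursive compression of tensor powers, and a test on the difference of two samples, are due to Liu and Li [12]. Diakonikolas and Kane [13] used such compression for density estimation, and covers refined scale by scale appear in [14]. We fit positive semidefinite density models as in [16, 17], using the robustness of maximum likelihood on convex models [18]. Lemma 3 adapts arguments from [19, 20], and the lower bound uses the classical argument for parities [21].

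To our knowledge three steps are new: compression from biased replicates (Lemma 5), a restart argument that removes the resulting error to any order (Lemma 7), and a dimension-free bound on the signal that second moments miss (Lemma 3).

## 2. Methodology

### 2.1. The law of a layer and its estimator

The positions $\xi_i$ and $\eta_k$ are independent and uniform on $[0,1]$. Given them, the $A_{ijk}$, $i<j$, are independent Bernoulli variables with means $P_{ijk}=f(\xi_i,\xi_j,\eta_k)$. The matrices $A^k$ and $P^k$ are symmetric with zero diagonal. We view a layer as a vector $X\in\{0,1\}^N$, and put $\theta_e(z)=f(\xi_i,\xi_j,z)$ for $e=\{i,j\}$.

**Definition 1 (Layer law).** Given the node positions, the layers are independent with law
$$p(x)=\int_0^1p_z(x)\,dz,\qquad p_z(x)=\prod_e\theta_e(z)^{x_e}\{1-\theta_e(z)\}^{1-x_e}.$$

With $\varphi(s)=\arcsin\sqrt s$, the square root of $p_z$ is the unit vector
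$$\psi_z=\bigotimes_e\big(\cos\varphi(\theta_e(z)),\ \sin\varphi(\theta_e(z))\big).$$
Our plan is to find a space $V$ of small dimension that nearly contains the vectors $\psi_z$.

A *chain of width $W$* is a function $G_1(x_1)\cdots G_N(x_N)$, where the $G_e(x_e)$ are matrices of size at most $W\times W$, the first a row and the last a column. The space $V$ will contain the constants and be spanned by chains in a common order of the edges. Let $\phi=(\phi_1,\dots,\phi_D)^{\mathrm T}$ be an orthonormal basis of $V$. For an accuracy $\tau\in(0,1)$, consider the probability mass functions
$$q_\rho(x)=\phi(x)^{\mathrm T}\rho\,\phi(x),\qquad \rho\succeq(\tau^2/D)I,\quad \operatorname{tr}\rho=1 .$$
Our estimator $\hat q=q_{\hat\rho}$ is an approximate maximum likelihood estimator on fresh layers, in the sense that
$$\max_\rho\ \operatorname{average}\{q_\rho(X)/\hat q(X)\}\le1+\tau^2. \tag{1}$$

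A product of two chains is a chain of width $W^2$. Summing it over $x_e$ amounts to adding two matrices. Hence $\phi$ and all marginals of $\hat q$ can be computed in time polynomial in $N$, $W$ and the number of spanning chains. Conditional laws can then be sampled one edge at a time.

We estimate the edge probabilities by
$$\hat P^k_e=\hat q\,(X_e=1\mid X_{-e}=A^k_{-e}), \tag{2}$$
where $\hat q$ is trained on the half of the layers that does not contain layer $k$.

### 2.2. Neighborhood selection for layers

Fix a set $S$ of $M$ edges. Every step below uses fresh layers.

**Frame.** Split $S$ into $S_+$ and $S_-$ by fair coins. Let $\hat\Sigma$ be the average of $X_{S_+}X_{S_-}^{\mathrm T}$ over $M^8$ layers. Put $U=U_+\oplus U_-$, where $U_+$ and $U_-$ hold leading left and right singular vectors of $\hat\Sigma$, chosen by one of two rules.

* *Rule A.* Keep the singular values above $M^{-0.6}$.
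* *Rule B.* Keep the $\lceil M^{0.6}\rceil$ largest. Let $G$ denote the sum of $U_eU_e^{\mathrm T}$ over the remaining rows. While some remaining row has $U_e^{\mathrm T}(G+I/M)^{-1}U_e>M^{-0.37}$, move $e$ from $S$ to a *deferred set*. Then replace $U$ by the left singular vectors of the remaining matrix with singular values at least $M^{-1/2}$.

The number $M$ keeps its initial value. The matrix $U$ has $r\le M$ orthonormal columns. Write
$$\mu(z)=U^{\mathrm T}\theta_S(z),\qquad \theta^\perp(z)=\theta_S(z)-U\mu(z),\qquad \ell=\max_e\|U_e\|^2 .$$

**Parameters.** Put $\gamma=M^{-1/100}$, $\zeta=M^{-1/200}$ and $J=600$. Absolute constants $\kappa\in(0,1)$, $J'\ge J$ and $C_*$ are fixed, in this order, in Section 4. Let $t\asymp\log M$ be the largest integer with $(2/\kappa^2)^t\le1/\zeta$. Put $T=J't+1$ and $R_*=(C_*\log M)^{1/2}$.

**Views.** Assign each edge independently to $S_0$ with probability $1/2$, or to one of $S_1,\dots,S_T$ with probability $1/(2T)$ each. The same assignment is used for all layers. The *views* of a layer are
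$$Y^u=(U_{S_u}^{\mathrm T}U_{S_u})^{-1}U_{S_u}^{\mathrm T}X_{S_u},\qquad 0\le u\le T .$$
They are conditionally independent, slightly biased estimates of $\mu(\eta)$. We label views $1,\dots,T-1$ by pairs $(j,i)$ with $j\le J'$ and $i\le t$.

An *$R$-cover* is a list $\mathcal L$ of at most $M^3$ points such that every $\mu(z)$ is within $R$ of the list. Given one, let $\hat c(X)$ be its point nearest to $Y^0$.

**Compression.** For each $c\in\mathcal L$, start from $Q_0=1$. For $s=1,\dots,t$, average the tensor
$$\mathbf 1\{\|\hat c(X)-c\|\le14R\}\ \bigotimes_{j\le J}\Big[(Q_{s-1}\otimes I_r)\bigotimes_{i\le s}\frac{Y^{(j,i)}-c}{20R}\Big] \tag{3}$$
over $M^{7J+22}$ layers. Flatten the average into a matrix whose rows are indexed by the factor $j=1$. Let the rows of $W_s$ be its $M^6$ leading left singular vectors, or a full basis if the dimension is smaller. Put $Q_s=W_s(Q_{s-1}\otimes I_r)$ and $\Pi_s=Q_s^{\mathrm T}Q_s$. Only the $W_s$ are stored, and $Q_s$ is applied to product tensors recursively.

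**Smoothing.** Draw $M^3$ seed layers and $M^{15}$ candidate layers. For a seed $X$, use the maps attached to $c=\hat c(X)$. For a candidate $X'$, put $\Delta^u=(Y^u-Y'^u+\sqrt T g^u)/(20R)$, with independent standard Gaussian vectors $g^u$. The neighborhood of the seed is
$$\mathcal N(X)=\Big\{X':\ \|\hat c(X')-c\|\le7R,\quad \max_{j\le J'}\Big\|Q_t\bigotimes_{i\le t}\Delta^{(j,i)}\Big\|\le\kappa^t\Big\}. \tag{4}$$
The new list consists of the averages of the last view $Y'^T$ over these neighborhoods.

Start with $\mathcal L=\{0\}$ and the smallest $R=2^jR_*\ge\sqrt M$. Alternate compression and smoothing, halving $R$ each time, until $R=R_*$. Then compress once more.

### 2.3. The learning algorithm

We now build a *dictionary of degree $d\ge1$* on $S$. Split $S$ uniformly at random into $T_1=\lceil C_1\log M\rceil$ groups, and order the edges group by group. For $c\in\mathcal L$, let $\bar\theta$ be $Uc$ clipped to $[a/2,1-a/2]$, where $[a,1-a]$ is the known range of the edge probabilities. Put $w_e=20R_*\varphi'(\bar\theta_e)U_e$.

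For a tensor $E$ of order $s$, define
$$\mathcal G(E)(x)=\langle E,\ w_{e_1}\otimes\cdots\otimes w_{e_s}\rangle$$
if $x$ has ones exactly at $e_1<\dots<e_s$. Put $\mathcal G(E)(x)=0$ if $x$ has a different number of ones. Let $O_c$ rotate factor $e$ of $\bigotimes_e\mathbb R^2$ by the angle $\varphi(\bar\theta_e)$, for every $e$. Let $\mathsf R_H$ rotate the factors $e\in H$ by $\pi/2$.

An *atom* is a row of $Q_{i-1}\otimes I_r$ with $1\le i\le t$. The dictionary consists of the functions
$$\mathsf R_HO_c\,\mathcal G(E),\qquad c\in\mathcal L,\quad |H|\le d,\quad E\text{ a tensor product of at most }b=C_2d\text{ atoms}. \tag{5}$$

There are at most $M^{Cd}$ of them, and each is a chain of width $(bt+1)M^6$. Indeed, $\mathcal G(E)(x)$ is computed from left to right by storing the number of ones read and one vector of length at most $M^6$. The rotations act on single factors and do not change the width.

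**Algorithm 1.** Put $\tau=c_0\varepsilon$ for a small constant $c_0$.

1. *Version A.* Take all edges as $S$ and use Rule A. Let $V$ be the span of the dictionary of degree $\lceil32\log(2/\tau)/\log N\rceil$.
2. *Version B.* Let $S^{(0)}$ contain all edges. While $|S^{(j)}|>C\tau^{-200}$, apply Rule B to $S^{(j)}$, build the dictionary of degree $\lceil(j+1)^2\tau^{-2}\rceil$, and let $S^{(j+1)}$ be the deferred set. On the last set take all point masses. Let $V$ be the tensor product of the spans.
3. In either version, add the constants to $V$ and return $\hat q$ satisfying (1).

If a required inverse or average is undefined, the dictionary concerned is replaced by the constant function.

## 3. Theoretical properties

**Definition 2 (Dense piecewise Lipschitz families).** Fix $a\in(0,1/2)$, $\delta\in(0,1)$ and $L>0$.

(i) The class $\mathcal C$ consists of the families $(\theta_e)$ with values in $[a,1-a]$ that have the following property. There is a partition of $[0,1]$ into intervals of length at least $\delta$, on each of which every $\theta_e$ is $L$-Lipschitz.

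(ii) The class $\mathcal F$ consists of the graphons with values in $[a,1-a]$ that are $L$-Lipschitz in each of their three arguments, on the intervals of one such partition for the nodes and one for the layers.

Thus $\mathcal F$ is the family of [1], restricted to fixed $\delta$ and to the range $[a,1-a]$. Every $f\in\mathcal F$ yields a member of $\mathcal C$. The partitions are unknown.

Constants depend only on $(a,\delta,L)$, which the algorithm knows. Time counts real arithmetic operations and random draws, with square roots and singular value decompositions treated as exact polynomial-time operations.

**Theorem 1.** *There are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $\varepsilon\in(0,1)$. Version A uses at most $(n/\varepsilon)^C$ layers and operations, and*
$$\sup_{f\in\mathcal F}\ \operatorname{pr}\{\mathrm{TV}(\hat q,p)>\varepsilon\}\le n^{-4}.$$
*Every marginal and conditional law of $\hat q$ can be evaluated and sampled in time $(n/\varepsilon)^C$.*

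Theorem 1 covers joint link prediction for any pattern of missing entries. For every set $H$ of hidden pairs in a new layer, the triangle inequality gives
$$E_{X\sim p}\,\mathrm{TV}\{\hat q(\cdot\mid X_{H^c}),\ p(\cdot\mid X_{H^c})\}\le2\,\mathrm{TV}(\hat q,p). \tag{6}$$

For the edge probabilities, the benchmark is $P^{*k}=E(P^k\mid A^k,\xi)$, which uses $f$ and all node positions. No estimator has smaller risk than $r_n(f)=n^{-2}E\|P^{*k}-P^k\|_F^2$.

**Theorem 2.** *Let $n\ge n_0$ and $K\ge n^C$. The estimator (2), computed by Version A with $\varepsilon=n^{-4}$, takes polynomial time. For every $f\in\mathcal F$ and every $k$,*
$$\frac1{n^2}E\|\hat P^k-P^k\|_F^2\le r_n(f)+\frac{C\log^2n}{n^3},\qquad r_n(f)\le\frac{C\log n}{n^2}.$$

For example, if $f(u,v,z)=1/4+z/2$, the oracle estimates one binomial parameter from $N$ trials, so $r_n(f)\asymp n^{-2}$. Whenever $r_n(f)$ is at least of this order, the ratio of the two risks tends to one.

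We next drop smoothness in the nodes.

**Theorem 3.** *For every $N$ and $\varepsilon\in(0,1)$, Version B uses at most $\exp(C\varepsilon^{-C})N^{C/\varepsilon^2}$ layers and operations, and*
$$\sup_{\theta\in\mathcal C}E\,\mathrm{TV}(\hat q,p)\le\varepsilon .$$

A statistical query of tolerance $\omega$ returns the mean under $p$ of a chosen function with values in $[-1,1]$, up to an adversarial error of at most $\omega$.

**Theorem 4.** *There is $c_1>0$ such that the following holds for all small $\varepsilon$, with $s=\lfloor c_1\sqrt{\log(1/\varepsilon)}\rfloor\le N$. Suppose an algorithm makes $m$ queries of tolerance $\omega$ and, for every $\theta\in\mathcal C$, attains total variation error at most $\varepsilon$ with probability at least $2/3$. Then*
$$m/\omega^2\ge\tfrac23\tbinom Ns-1 .$$

Smoothness in the layer position therefore gives polynomial time at each fixed accuracy. Smoothness in the nodes makes the exponent independent of the accuracy.

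## 4. Proofs

Throughout, $M$ exceeds a large constant. We use three standard inequalities.

* **(I1)** [22] Let $x_e\in\mathbb R^r$ satisfy $\sum x_ex_e^{\mathrm T}\preceq I$ and $\|x_e\|^2\le\ell$. For independent Bernoulli$(\pi)$ variables $\iota_e$, we have $\|\sum(\iota_e-\pi)x_ex_e^{\mathrm T}\|\le\pi/2$ except with probability $2re^{-\pi/(10\ell)}$.
* **(I2)** [23] Independent centered vectors with $\|Z_e\|\le b_e$ satisfy $\operatorname{pr}(\|\sum Z_e\|\ge x)\le2\exp\{-x^2/(2\sum b_e^2)\}$.
* **(I3)** The Vapnik–Chervonenkis inequality: with $m$ samples, the empirical probabilities of all half-spaces in dimension $D$ are accurate to $C\sqrt{(D+x)/m}$, except with probability $e^{-x}$.

**Lemma 1.** *Let $\theta\in\mathcal C$.*

*(i) The Gram matrix in $L^2[0,1]$ of any $m$ of the functions $\theta_e$ has eigenvalues $\lambda_j\le Cm/j^3$.*

*(ii) If $F$ is $\Lambda$-Lipschitz on each piece, then $\|F\|_\infty^2\le C\{(\Lambda\|F\|_2^2)^{2/3}+\|F\|_2^2\}$.*

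*Proof.* A common space of step functions of dimension at most $j$ approximates every $\theta_e$ within $C/j$. Hence $j\lambda_{2j}\le\sum_{i>j}\lambda_i\le Cm/j^2$. Together with $\lambda_1\le m$, this gives (i). If $|F(z)|=h$, then $|F|\ge h/2$ on an interval of length $\min\{\delta,h/(2\Lambda)\}$. This gives (ii). ∎

Let $\Theta_\pm$ map $F\in L^2[0,1]$ to $(\langle\theta_e,F\rangle)_{e\in S_\pm}$. Put $\Gamma_\pm=\Theta_\pm^*\Theta_\pm$ and $\Gamma=\Gamma_++\Gamma_-$. Since the halves are disjoint, $\hat\Sigma$ has mean $\Sigma=\Theta_+\Theta_-^*$, and $E\|\hat\Sigma-\Sigma\|_F^2\le M^{-6}$. Call the frame *admissible* if
$$\ell\,\{1+\sup_z\|\theta^\perp(z)\|^2\}\le M^{-1/40}. \tag{7}$$

For $f\in\mathcal F$ and $h\in\{n^{-0.8},n^{-0.5}\}$, cut the node pieces into cells with lengths in $[h/2,h]$. By Chernoff's bound, each cell holds at least $nh/4$ nodes, except with probability $Cn\exp(-n^{0.2}/C)$. On this event every edge $e$ has a set $B_e$ of edges with
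$$|B_e|\ge(nh)^2/C,\qquad \|\theta_e-\theta_{e'}\|_\infty\le2Lh\quad(e'\in B_e). \tag{8}$$

**Lemma 2.** *Let $f\in\mathcal F$ and $M=N$, and assume (8). With probability at least $1-M^{-3}$, Rule A gives $\ell\le CM^{-0.2}$ and $\sup_z\|\theta^\perp(z)\|^2\le CM^{-1/15}$. In particular, the frame is admissible.*

*Proof.* Put $\lambda=M^{-0.6}$. Write $\theta_e$ as the average over $B_e$ plus a remainder, with $h=n^{-0.8}$. This gives
$$\|(\Gamma+\lambda)^{-1/2}\theta_e\|\le|B_e|^{-1/2}+2Lh\lambda^{-1/2}\le CM^{-0.1}. \tag{9}$$
Apply (I1) to these vectors, which span at most $M$ dimensions, and apply Markov's inequality to $\hat\Sigma$. With the stated probability,
$$\Gamma\preceq4\Gamma_\pm+\lambda I,\qquad\|\hat\Sigma-\Sigma\|\le1/M .$$
By symmetry it suffices to treat $U_+$.

Let $u$ be a unit vector orthogonal to $U_+$, and put $F=\Theta_+^*u$. Then $\|\Theta_-F\|=\|\Sigma^{\mathrm T}u\|\le2\lambda$, so
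$$\|F\|_2^4=\langle u,\Theta_+F\rangle^2\le\langle F,\Gamma F\rangle\le16\lambda^2+\lambda\|F\|_2^2 .$$
Thus $\|F\|_2^2\le5\lambda$. Lemma 1(ii) with $\Lambda=L\sqrt M$ gives $\|F\|_\infty^2\le CM^{-1/15}$. Taking the supremum over $u$ bounds $\theta^\perp$.

A unit vector in the range of $U_+$ has the form $\hat\Sigma v$ with $\|v\|\le1/\lambda$. Put $F=\Theta_-^*v$ and $x=\langle F,\Gamma F\rangle^{1/2}$. Then $\|\Theta_+F\|\le2$ and $\|F\|_2^2=\langle v,\Theta_-F\rangle\le x/\lambda$. Hence $x^2\le16+x$, so $\langle F,(\Gamma+\lambda)F\rangle\le30$. By (9),
$$|(\hat\Sigma v)_e|\le|\langle\theta_e,F\rangle|+M^{-0.4}\le CM^{-0.1}.$$
This bounds $\ell$. ∎

**Lemma 3.** *Let $\theta\in\mathcal C$. Rule B defers at most $M^{0.98}$ edges and gives*
$$\ell\le2M^{-0.37},\qquad E\int_0^1\|\theta^\perp(z)\|^2dz\le C .$$
*The frame is admissible with probability at least $1-CM^{-0.01}$.*

*Proof.* Put $\lambda=1/M$ and $\Pi^\perp=I-U_+U_+^{\mathrm T}$. By Lemma 1(i), the singular values satisfy $\sigma_{2j-1}(\Sigma)\le\sigma_j(\Theta_+)\sigma_j(\Theta_-)\le CM/j^3$. Their squares beyond index $M^{0.6}$ sum to at most $C/M$. Hence $E\|\Pi^\perp\Sigma\|_F^2\le C/M$.

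For a set $B$ of edges, define
$$\varrho(e,B)=\min_{v\in\mathbb R^B}\Big\{\Big\|\theta_e-\sum_{e'\in B}v_{e'}\theta_{e'}\Big\|_2^2+\lambda\|v\|^2\Big\}\le1 .$$
This quantity decreases as $B$ grows, and $\varrho(e,S_-)=\lambda\langle\theta_e,(\Gamma_-+\lambda)^{-1}\theta_e\rangle$. Since $I\preceq\Gamma_-/\lambda+\lambda(\Gamma_-+\lambda)^{-1}$,
$$\int\|\Pi^\perp\theta_{S_+}(z)\|^2dz\le M\|\Pi^\perp\Sigma\|_F^2+\sum_{e\in S_+}\varrho(e,S_-). \tag{10}$$

To bound the sum, fix an order of the edges and a level $x\ge42\lambda$. Call $e$ *novel* if $\varrho(e,\{e'\in S_-:e'<e\})>x$. Novelty is independent of the coin of $e$. So the two halves contain the same expected number of novel edges.

Let $G$ be the Gram matrix of the $m$ novel edges in $S_-$. The successive Schur complements of $G+\lambda I$ equal $\lambda+\varrho(e,B)$, where $B$ holds the earlier novel edges of $S_-$. Each exceeds $x$. Lemma 1(i) and $(m^m/m!)^3\le21^m$ now give
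$$x^m\le\det(G+\lambda I)\le\prod_{j\le m}(\lambda+Cm/j^3)\le\{21(\lambda+C/m^2)\}^m .$$
Therefore $m\le Cx^{-1/2}$. Every $e\in S_+$ with $\varrho(e,S_-)>x$ is novel, so
$$E\sum_{e\in S_+}\varrho(e,S_-)\le42\lambda M+\int_0^1Cx^{-1/2}dx\le C .$$
Thus (10) has bounded expectation, and the same holds for $S_-$.

Now consider the deletions in Rule B, and let $r_0\le2\lceil M^{0.6}\rceil$ be the initial number of columns. Each deletion multiplies $\det(\sum_e U_eU_e^{\mathrm T}+\lambda I)$ by at most $1-M^{-0.37}$. This determinant stays between $\lambda^{r_0}$ and $(1+\lambda)^{r_0}$. So there are at most $r_0M^{0.37}\log(1+M)\le M^{0.98}$ deletions.

The retained singular values satisfy $\sigma^{-2}\le2/(\sigma^2+\lambda)$, which bounds $\ell$. Dropping the others increases the residual norm by at most $\sqrt{\lambda M}=1$. This proves the bound on the expectation.

Finally, $\int\|\theta^\perp\|^2\le M^{0.01}$ except with probability $CM^{-0.01}$. Lemma 1(ii), applied to $F=\|\theta^\perp\|$, then gives $\sup\|\theta^\perp\|^2\le CM^{0.34}$. This implies (7). ∎

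In Lemmas 4–7, we assume that $\theta\in\mathcal C$ and that the frame is admissible.

**Lemma 4.** *With probability at least $1-M^{-10}$ over the assignment of edges, $\|E(Y^u\mid\eta=z)-\mu(z)\|\le\gamma$ for all $u$ and $z$. Moreover, given $\eta$, the centered views are sub-Gaussian with variance proxy $1$ for $u=0$ and $T$ for $u\ge1$.*

*Proof.* Let $\pi_u$ be the assignment probability. By (I1), $U_{S_u}^{\mathrm T}U_{S_u}\succeq(\pi_u/2)I$ for all $u$. Hoeffding's lemma then gives the variance proxy $1/(2\pi_u)$. Since $U^{\mathrm T}\theta^\perp=0$, the bias has norm at most
$$4T\Big\|\sum_e(\mathbf 1\{e\in S_u\}-\pi_u)\,\theta_e^\perp(z)\,U_e\Big\| .$$
By (I2) and (7), the norm of the sum is at most $M^{-1/90}$ at all points of an $M^{-2}$-net of each piece. The sum is $L\sqrt M$-Lipschitz on each piece, so the bias is at most $\gamma$ everywhere. The exceptional probabilities are smaller than any power of $1/M$. ∎

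Fix such an assignment. Given an $R$-cover with $R\ge R_*$, call a layer *well located* if $\|\hat c(X)-\mu(\eta)\|\le3R$.

Let $c^*$ be a list point within $R$ of $\mu$, and let $c$ be one at distance $D>3R$. If $Y^0$ is at least as close to $c$ as to $c^*$, then
$$\frac{\langle Y^0-\mu,\ c-c^*\rangle}{\|c-c^*\|}\ge\frac{D^2-R^2}{2(D+R)}\ge R .$$
Therefore
$$\operatorname{pr}(\text{not well located}\mid\eta)\le M^3e^{-R^2/4}. \tag{11}$$
One round uses at most $M^{7J+23}$ layers. For large $C_*$, all of them are well located except with probability $M^{-10}$.

For a center $c$, write $\nu(z)=\{\mu(z)-c\}/(20R)$.

**Lemma 5.** *Given an $R$-cover with $R\ge R_*$, the following holds with probability at least $1-M^{-6}$. For all $c\in\mathcal L$, $1\le s\le t$ and $z$ with $\|\nu(z)\|\le1/2$,*
$$\|(\Pi_{s-1}\otimes I-\Pi_s)\,\nu(z)^{\otimes s}\|\le\zeta. \tag{12}$$

*Proof.* Fix $c$ and $s$, and condition on $Q=Q_{s-1}\otimes I$. This matrix has at most $M^7$ rows, which are orthonormal. Let $\iota$ be the indicator in (3) multiplied by the indicator of being well located. We may use $\iota$ in (3), since the averages agree when all layers are well located. Note that $\iota$ depends only on $(\eta,Y^0)$.

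If $\iota=1$, then $\|\mu-c\|\le17R$. So each factor $(Y^u-c)/(20R)$ has conditional mean of norm at most $0.9$ and conditional second moment matrix at most $I$. The squared norm of (3) thus has expectation at most $M^{7J}$. Except with probability $M^{-10}$, the average is within $M^{-6}$ of
$$\mathcal T=E\{\iota\ v^1(\eta)\otimes\cdots\otimes v^J(\eta)\},$$
where $v^j$ is the conditional mean of the $j$th bracket. When $\iota=1$, we have $\|v^j\|\le1$ and $\|v^j-v\|\le t\gamma$, with $v=Q\nu^{\otimes s}$.

The flattening of $\mathcal T$ has nuclear norm at most one. Its singular values beyond the first $M^6$ are therefore at most $M^{-6}$. Hence every unit vector $u$ with $W_su=0$ satisfies
$$\langle\mathcal T,u^{\otimes J}\rangle\le3M^{-6}. \tag{13}$$

If $|\langle u,v\rangle|>t\gamma$, all the $\langle u,v^j\rangle$ have the same sign, and their product is positive because $J$ is even. Otherwise each is at most $2t\gamma$ in absolute value. In both cases the product is at least $-(2t\gamma)^J$.

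Suppose (12) fails at $z_0$, and let $u$ be the direction of $(I-W_s^{\mathrm T}W_s)v(z_0)$. Then $\langle u,v(z_0)\rangle>\zeta$. Take an interval of length $M^{-2}$ that contains $z_0$ and lies in its piece. On this interval $\|\mu(z)-\mu(z_0)\|\le\gamma$, so $\langle u,v^j(z)\rangle\ge\zeta-2t\gamma\ge\zeta/2$. Also $\|\mu(z)-c\|\le11R$ there, so $E(\iota\mid\eta=z)\ge1/2$. Consequently
$$\langle\mathcal T,u^{\otimes J}\rangle\ge\tfrac12M^{-2}(\zeta/2)^J-(2t\gamma)^J=2^{-J-1}M^{-5}-(2t)^JM^{-6}.$$
This contradicts (13) for large $M$. A union bound over $c$ and $s$ completes the proof. ∎

**Lemma 6.** *Given an $R$-cover with $R\ge R_*$ and maps satisfying (12), smoothing produces an $R/2$-cover with probability at least $1-M^{-6}$.*

*Proof.* Cut the layer pieces into cells with lengths in $[M^{-2}/2,M^{-2}]$. Except with exponentially small probability, every cell contains a seed and at least $M^{13}/4$ candidates. Condition on all positions and all views $Y^0$, and assume that the layers are well located. Fix a seed with center $c$.

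*Distant candidates are rejected.* Suppose that $\|\hat c(X')-c\|\le7R$ and $\|\mu-\mu'\|>R/4$. Then $\|\nu\|,\|\nu'\|\le1/2$ and $\|\nu-\nu'\|>1/80$. Since
$$\|\nu-\nu'\|^2=\langle\nu,\nu-\nu'\rangle-\langle\nu',\nu-\nu'\rangle,$$
some $\nu_*\in\{\nu,\nu'\}$ has $|\langle\nu_*,\nu-\nu'\rangle|\ge2\alpha$, where $\alpha=1/25600$.

The variable $Z^u=\langle\nu_*,\Delta^u\rangle$ has mean at least $\alpha$ in absolute value. It contains an independent Gaussian term of some variance $\sigma^2>0$, and its total variance is at most $3\sigma^2$. For $x\le\alpha/2$, the Gaussian density bound and Chebyshev's inequality give
$$\operatorname{pr}(|Z^u|\le x)\le\min(x/\sigma,\ 12\sigma^2/\alpha^2)\le3(x/\alpha)^{2/3}.$$
Hence $E|Z^u|^{-1/2}\le C_3$ for an absolute constant $C_3\ge1$. Set $\kappa=(2C_3)^{-2}$.

Fix $j$ and put $\Psi=\bigotimes_i\Delta^{(j,i)}$. Then
$$\|Q_t\Psi\|\ge\prod_{i\le t}|Z^{(j,i)}|-|\langle(I-\Pi_t)\nu_*^{\otimes t},\Psi\rangle| .$$
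By Markov's inequality, the product exceeds $2\kappa^t$ except with probability $2^{1-t}$.

Telescoping (12) gives $\|(I-\Pi_t)\nu_*^{\otimes t}\|\le t\zeta$. Each $\Delta^u$ has second moment matrix at most $2I$. So the last term is below $\kappa^t$ except with probability $t^2\zeta^2(2/\kappa^2)^t\le t^2\zeta$.

The $J'$ repetitions are independent. The candidate is therefore accepted with probability at most $(2^{1-t}+t^2\zeta)^{J'}$. Choose $J'$ so that this is at most $M^{-28}$.

*Candidates in the seed's cell are accepted.* Here $\|\mu-\mu'\|\le1$, so the first condition in (4) holds. Each $\Delta^u$ has second moment matrix at most $(T/R^2)I$. The second condition thus fails with probability at most $J'M^6\{T/(\kappa^2R^2)\}^t$. For large $C_*$ this is at most $M^{-28}$.

There are $M^{18}$ pairs, so both conclusions hold for all of them except with probability $M^{-10}$.

Given the positions, the last view is independent of the neighborhoods. Its averaged noise has second moment at most $4TM^{-12}$. So its norm is at most one for every seed, except with probability $4TM^{-9}$. Each new point is then within $R/4+3\le R/2$ of $\mu(z)$ for all $z$ in its seed's cell. ∎

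**Lemma 7.** *Let $V_S$ be the span of the dictionary of degree $d$, and let $\psi_{z,S}$ be the factor of $\psi_z$ on $S$. Put $\chi(z)=C\{\|\theta^\perp(z)\|^2+\ell\log^2M\}$. With probability at least $1-M^{-3}$, for every $z$,*
$$\operatorname{dist}(\psi_{z,S},V_S)\le M^{-d}+\min\{\chi(z)/d,\ \chi(z)^d\}^{1/2}.$$

*Proof.* There are $O(\log M)$ rounds. By Lemmas 4–6, we may assume that the final list is an $R_*$-cover and that (12) holds for it. By (I1), if $C_1$ is large, we may also assume that $\sum w_ew_e^{\mathrm T}\preceq I/2$ within each of the $T_1$ groups. Fix $z$ and a center $c$ with $\|\mu(z)-c\|\le R_*$.

*Step 1: restarting the compression.* Let $\mathcal V_{s,b}$ be the span of the tensors of order $s$ that are products of at most $b$ atoms, with $\mathcal V_{0,b}=\mathbb R$. Put $\epsilon_b=\sup_s\operatorname{dist}(\nu^{\otimes s},\mathcal V_{s,b})$, so that $\epsilon_0\le1$. With $s'=\min(s,t)$, telescoping gives
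$$\nu^{\otimes s}=(\Pi_{s'}\nu^{\otimes s'})\otimes\nu^{\otimes(s-s')}+\sum_{i=1}^{s'}\{(\Pi_{i-1}\otimes I-\Pi_i)\nu^{\otimes i}\}\otimes\nu^{\otimes(s-i)} .$$

In every term, the leading factor is a combination of atoms and the trailing factor is again a power of $\nu$. Replace each trailing factor by its best approximation with $b-1$ atoms. The first term incurs no error if $s\le t$, and error at most $2^{-t}\epsilon_{b-1}$ otherwise. By (12), each other term incurs error at most $\zeta\epsilon_{b-1}$. Hence
$$\epsilon_b\le(2^{-t}+t\zeta)^b\le M^{-b/C}. \tag{14}$$

*Step 2: a nearby product vector.* Put $y_e=\langle w_e,\nu\rangle$. Then $\bigotimes_e(1,y_e)=\sum_s\mathcal G(\nu^{\otimes s})$. An increasing $s$-tuple of edges visits the groups in one of $\binom{T_1+s-1}{s}$ nondecreasing patterns. Each pattern contributes at most $2^{-s}\|E\|^2$ to $\|\mathcal G(E)\|^2$.

Replace each $\nu^{\otimes s}$ by its projection on $\mathcal V_{s,b}$. Different orders have disjoint supports, so the total squared error is at most
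$$\epsilon_b^2\sum_{s\ge0}\binom{T_1+s-1}{s}2^{-s}=2^{T_1}\epsilon_b^2 .$$

Let $\tilde\psi$ be the product unit vector with angles $\varphi(\bar\theta_e)+\arctan y_e$. It equals $O_c\bigotimes_e(1,y_e)$ times a scalar in $(0,1]$. By (14), for a large integer $C_2$, it is within $M^{-d}(M+1)^{-d}$ of the span of the functions $O_c\mathcal G(E)$ in (5).

*Step 3: the remaining angles.* Put $g=U(\mu-c)$, so that $\|g\|_\infty\le\sqrt\ell R_*\le a/2$. Since $\theta_e\in[a,1-a]$, clipping moves $(Uc)_e$ by at most $|\theta_e^\perp|$. Hence $|\theta_e-\bar\theta_e-g_e|\le\min(2|\theta_e^\perp|,2)$. Also $y_e=\varphi'(\bar\theta_e)g_e$. Taylor's theorem shows that
$$\beta_e=\varphi(\theta_e)-\varphi(\bar\theta_e)-\arctan y_e$$
satisfies $|\beta_e|\le C(|\theta_e^\perp|+g_e^2)$. Therefore $\sum\beta_e^2\le\chi(z)$.

Rotating each factor of $\tilde\psi$ by $\beta_e$ gives
$$\psi_{z,S}=\sum_{H\subseteq S}\Big(\prod_{e\in H}\sin\beta_e\prod_{e\notin H}\cos\beta_e\Big)\mathsf R_H\tilde\psi .$$
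The vectors $\mathsf R_H\tilde\psi$ are orthonormal. The squared coefficients form the law of a random set that contains each $e$ independently with probability $\sin^2\beta_e$. By Markov's inequality and a union bound, the terms with $|H|>d$ have total squared norm at most $\min(\chi/d,\chi^d)$.

At most $(M+1)^d$ terms remain. Replacing $\tilde\psi$ in them by its approximation from Step 2 costs at most $M^{-d}$. ∎

**Lemma 8.** *Let $V$ have dimension $D$ and contain the constants, and put $\epsilon^2=\int\operatorname{dist}(\psi_z,V)^2dz$. With $\lceil C\{D^2+\log(N/\tau)\}\tau^{-4}\rceil$ fresh layers, a solution of (1) can be found in polynomial time from the values of $\phi$ at these layers. It satisfies $\mathrm{TV}(\hat q,p)\le C(\epsilon+\tau)$ except with probability $\tau N^{-3}$.*

*Proof.* All ratios $q_\rho/q_{\rho'}$ are at most $B=D/\tau^2$. The maximum in (1) is an eigenvector problem. If it exceeds $1+\tau^2$, move a fraction $\tau^2/(2B^2)$ of the way toward the maximizer. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the average log-likelihood rises by at least $\tau^4/(4B^2)$. Its range is at most $\log B$, so polynomially many steps suffice.

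Let $g_z\in V$ be a unit vector nearest to $\psi_z$. Then $\|\psi_z-g_z\|^2\le2\operatorname{dist}(\psi_z,V)^2$. The function
$$q^*=(1-\tau^2)\int g_z^2\,dz+\tau^2\|\phi\|^2/D$$
belongs to the model. By convexity of the squared Hellinger distance, $h^2:=\|\sqrt p-\sqrt{q^*}\|^2\le2\epsilon^2+2\tau^2$.

Put $F=(q^*-\hat q)/(q^*+\hat q)\in[-1,1]$. Since $(x-1)/(x+1)\le(x-1)/2$, condition (1) bounds the empirical mean of $F$ by $\tau^2/2$. The upper level sets of $F$ are half-spaces in $\phi\phi^{\mathrm T}$. So (I3) gives $\sum_xpF\le2\tau^2$ with the stated probability.

Let $\Lambda=\sum_x(q^*-\hat q)^2/(q^*+\hat q)$. Then $\sum q^*F=\Lambda/2$ and $\sum q^*F^2\le\Lambda$. Moreover,
$$|p-q^*|\le(\sqrt p-\sqrt{q^*})^2+2\sqrt{q^*}\,|\sqrt p-\sqrt{q^*}| .$$
The Cauchy–Schwarz inequality now gives $\Lambda/2\le2\tau^2+h^2+2h\sqrt\Lambda$. Hence $\Lambda\le C(\epsilon^2+\tau^2)$. Finally, $\|\hat q-p\|_1\le\sqrt{2\Lambda}+2h$. ∎

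### Proof of Theorem 1

On the events of (8) and Lemma 2, we have $\chi(z)\le N^{-1/16}$ for all $z$. Lemma 7 gives $\operatorname{dist}(\psi_z,V)\le2N^{-d/32}\le\tau$. Lemma 8 then gives error at most $\varepsilon$ if $c_0$ is small. The exceptional probabilities sum to less than $n^{-4}$.

The number and width of the chains are at most $N^{Cd}\le(n/\varepsilon)^{C'}$. All steps of Section 2.2 take time polynomial in $N$. The statement about marginals was shown in Section 2.1. ∎

### Proof of Theorem 2

The curve $\theta(\cdot)$ has a $1$-net of at most $Cn$ points. Let $\tilde\theta(X)$ be the point of this net nearest to $X$. The argument for (11) gives $\|\tilde\theta-\theta(\eta)\|^2\le C\log n$ except with probability $n^{-10}$. Hence, for every $\xi$,
$$E\|\tilde\theta-\theta(\eta)\|^4\le C\log^2n. \tag{15}$$
The oracle can compute $\tilde\theta$, which proves the bound on $r_n(f)$.

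Given $\xi$ and $A^k$, the other layers and the algorithm's coins are independent of $\eta_k$. So the excess risk equals $n^{-2}E\|\hat P^k-P^{*k}\|_F^2$. We may assume (8), whose failure contributes less than $n^{-4}$.

Let $m_e$ and $v_e$ be the mean and variance of $\theta_e(\eta)$ given $X_{-e}$. Then $m_e=p(X_e=1\mid X_{-e})$. By Theorem 1 and (6), $\sum_eE(\hat P_e^k-m_e)^2\le Cn^{-2}$.

By Bayes' formula, $P_e^{*k}-m_e$ equals $v_e/m_e$ or $-v_e/(1-m_e)$. The posterior density given $X$ is at least $a$ times the posterior density given $X_{-e}$. Hence $v_e\le a^{-1}\operatorname{var}(\theta_e\mid X)$.

Let $\eta'$ be a conditionally independent draw from the posterior given $X$, and put $Z=\theta(\eta)-\theta(\eta')$. Jensen's inequality gives
$$\sum_eE(P_e^{*k}-m_e)^2\le C\sum_eEZ_e^4\le C\,E\big(\|Z\|_\infty^2\|Z\|^2\big).$$
By (8) with $h=n^{-1/2}$,$$|Z_e|\le|B_e|^{-1/2}\|Z\|+4Lh\le C(1+\|Z\|)/\sqrt n .$$
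The pairs $(\eta,X)$ and $(\eta',X)$ have the same law, so (15) yields $E\|Z\|^4\le C\log^2n$. The sum is therefore at most $Cn^{-1}\log^2n$. Dividing by $n^2$ completes the proof. ∎

### Proof of Theorem 3

Put $M_j=|S^{(j)}|$, and let $d_j$ be the degree at stage $j$. Lemma 3 gives $M_{j+1}\le M_j^{0.98}\le M_j/2$. Let $\epsilon_j(z)\le1$ be the distance in Lemma 7 at stage $j$. Conditionally on the earlier stages, Lemmas 3 and 7 give
$$E\int\epsilon_j(z)^2dz\le C/d_j+CM_j^{-0.01}.$$

The last set contributes no error. Since $\psi_z$ is a product of unit vectors,
$$\operatorname{dist}(\psi_z,V)^2\le1-\prod_j\{1-\epsilon_j(z)^2\}\le\sum_j\epsilon_j(z)^2 .$$
Both $\sum_j1/d_j$ and $\sum_jM_j^{-0.01}$ are at most $C\tau^2$. Hence $E\epsilon^2\le C\tau^2$ in Lemma 8, and $E\,\mathrm{TV}(\hat q,p)\le C\tau\le\varepsilon$.

Products of chains on disjoint sets of edges are chains. Their number is at most
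$$2^{C\tau^{-200}}\prod_jM_j^{Cd_j}\le2^{C\tau^{-200}}N^{C\tau^{-2}\sum_j(j+1)^20.98^j}.$$
The series converges, which gives the stated cost. ∎

### Proof of Theorem 4

For $s\ge2$, put $k_j=2^{j-1}$ for $j<s$ and $k_s=2^{s-1}-1$. A nonempty signed sum of these numbers, each used at most once, vanishes only if it is $\pm(k_1+\dots+k_{s-1}-k_s)$.

For a set $H=\{e_1,\dots,e_s\}$ of edges, let
$$\theta_{e_j}(z)=\tfrac12\{1+b\cos(2\pi k_jz)\},\qquad b=2^{-s}\min(L/2,\ 1-2a),$$
and let $\theta_e=1/2$ for $e\notin H$. This family lies in $\mathcal C$. Expanding the product and integrating over $z$ gives
$$p_H(x)=2^{-N}\Big\{1+\beta\prod_{e\in H}(2x_e-1)\Big\},\qquad\beta=2^{1-s}b^s\ge2^{-Cs^2}.$$
Two distinct laws $p_H$ are at total variation distance $\beta/2$. Choose $c_1$ so that $\varepsilon<\beta/4$.

Fix the algorithm's coins, and answer every query by its mean under the uniform law. By Parseval's identity, each answer is invalid for at most $\omega^{-2}$ sets $H$. The resulting output is within $\varepsilon$ of at most one $p_H$.

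So against an oracle that gives the uniform answer whenever it is valid, the algorithm succeeds for at most $m\omega^{-2}+1$ sets. Averaging over its coins gives $m\omega^{-2}+1\ge\frac23\binom Ns$. ∎

## 5. Discussion

For dense piecewise Lipschitz graphons, polynomially many layers allow an efficient algorithm to simulate new layers, complete partly observed ones and estimate edge probabilities nearly as well as if the model were known. For binary layers, smoothness also has a computational role. It limits the parity structure that makes general mixtures of product distributions hard.

The exponents and the threshold $n_0$ are very large, so we report no numerical experiments. The theorems say nothing about moderate $K$, sparse layers, shrinking pieces or dependence between layers. Without smoothness in the nodes, our algorithm has exponent $O(\varepsilon^{-2})$, while the statistical query bound has exponent of order $\sqrt{\log(1/\varepsilon)}$. The correct order remains open.
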